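\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\obs}{\mathrm{obs}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
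\numberwithin{equation}{section}

\title[A sharp Dini condition for observability]{A sharp Dini condition for final-state observability from mean thick sensor sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Non-autonomous system, observability, moving sensor sets, mean thickness, Dini condition, heat equation}
\subjclass[2020]{Primary 93B07; Secondary 35K05, 35K25, 35Q93}

\begin{document}
\begin{abstract}
For non-autonomous parabolic equations on $\RR^d$ with space-independent coefficients, moving sensor sets are shown to yield final-state observability whenever their mean density in large cubes tends to one, uniformly and at a Dini rate. For the heat equation this rate is sharp in every dimension: given any non-increasing $\eps>0$ with $\int_1^\infty\eps(L)\,\mathrm dL/L=\infty$, observability can fail although each point $x$ is observed at all times outside a single interval of length at most $\eps(\abs x)$. With a total unobserved time of order $1/\log\abs x$, one family of sensor sets fails for all equations of the class at once.
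\end{abstract}
\maketitle

\section{Introduction}

The heat equation on $\RR^d$ is observable from a fixed sensor set exactly if this set is \emph{thick} \cite{EV,WWZZ}. For sensor sets that move in time, thickness has two natural counterparts. Thickness of the time average, called \emph{mean} or \emph{integral thickness}, is necessary for final-state observability \cite{BEP,BGST}. Uniform thickness on a set of times of positive measure is sufficient. The latter was shown by Gabel and Seelmann \cite[Example~2.5]{GS}, building on \cite{BEP,BGST}, for non-autonomous elliptic operators of arbitrary order on $L^p(\RR^d)$, and the gap between the two conditions is pointed out in \cite[Remark~2.6]{GS}. Recently, Wang and Zhang \cite[Theorem~5.3]{WZ} found a mean thick family from which the heat equation on the line is not observable.

This leaves the question whether the hypothesis of \cite{GS} can be traded for \emph{some} quantitative form of mean thickness. In this note we determine which form is needed. No fixed mean density below one is enough, and neither is convergence of the mean density to one on large cubes. The convergence has to take place at a rate satisfying a \emph{Dini condition}, see \eqref{eq:Dini} below. We prove that this condition is sufficient for all operators in \cite[Example~2.5]{GS}, that it is exactly sharp for the Laplacian, and that it is sharp on the scale of powers of the logarithm for each of the other operators.

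\section{Observability under conditions on the mean density}

We work in the following setting.

\begin{hypo}\label{hyp}
Let $d\in\NN$ and $T>0$. Let $\fa(t,\xi)=\sum_{\abs\alpha\le m}a_\alpha(t)(\ii\xi)^\alpha$ have degree $m\ge2$ and bounded measurable coefficients $a_\alpha\colon[0,T]\to\CC$, and suppose that its principal part $\fa_m$ satisfies $\Re\fa_m(t,\xi)\ge c\abs\xi^m$ on $[0,T]\times\RR^d$ for some $c>0$. For $0\le s\le t\le T$, let $U(t,s)$ be the Fourier multiplier with symbol $\exp(-\int_s^t\fa(\tau,\xi)\dd\tau)$.
\end{hypo}

The degree $m$ is then even, and $U(t,s)$ acts by convolution on each $L^p(\RR^d)$, $1\le p\le\infty$. The heat equation corresponds to $\fa(t,\xi)=\abs\xi^2$.

A \emph{sensor family} is a family $\Omega=(\Omega(t))_{t\in[0,T]}$ of subsets of $\RR^d$ for which $(t,x)\mapsto\1_{\Omega(t)}(x)$ is measurable. Given $p,r\in[1,\infty]$, we ask whether there is $C_\obs>0$ with
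\begin{equation}\label{eq:OBS}\tag{OBS}
 \forall u_0\in L^p(\RR^d)\colon\quad
 \norm{U(T,0)u_0}_{L^p(\RR^d)}
 \le C_\obs\bigl\|t\mapsto\norm{U(t,0)u_0}_{L^p(\Omega(t))}\bigr\|_{L^r(0,T)}.
\end{equation}
The \emph{blind time} of a point $x\in\RR^d$ and the \emph{mean deficit} at scale $L>0$ are
\[
 b_\Omega(x)\coloneqq\abs{\{t\in[0,T]\colon x\notin\Omega(t)\}},
 \qquad
 \delta_\Omega(L)\coloneqq\sup_{x\in\RR^d}\frac1{TL^d}\int_{(0,L)^d+x}b_\Omega(y)\dd y.
\]
By Fubini's theorem, $\Omega$ is mean thick with parameters $L$ and $\rho$ in the sense of \cite{BGST,GS} if and only if $\delta_\Omega(L)\le1-\rho$.

\begin{thm}\label{thm:suff}
Assume Hypothesis~\ref{hyp}, and let $\Omega$ be a sensor family with
\begin{equation}\label{eq:Dini}\tag{D}
 \int_1^\infty\delta_\Omega(L)\,\frac{\mathrm dL}L<\infty.
\end{equation}
Then \eqref{eq:OBS} holds for all $p,r\in[1,\infty]$, with $C_\obs$ independent of $p$ and $r$.
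\end{thm}

Our main result is the matching counterexample.

\begin{thm}\label{thm:heat}
Let $d\in\NN$ and $T>0$, and let $\eps\colon[0,\infty)\to(0,\infty)$ be non-increasing with $\int_1^\infty\eps(L)\dd L/L=\infty$. Then there is a sensor family $\Omega$ such that
\begin{enumerate}
\item[(i)] for each $x\in\RR^d$, the set $\{t\colon x\notin\Omega(t)\}$ is a possibly empty interval of length at most $\eps(\abs x)$;
\item[(ii)] for the heat equation, \eqref{eq:OBS} fails for all $p,r\in[1,\infty]$.
\end{enumerate}
\end{thm}

At the rate $1/\log\abs x$, the failure does not depend on the equation.

\begin{thm}\label{thm:all}
Let $d\in\NN$ and $T,\eps_0>0$. There is a sensor family $\Omega$ with
\[
 b_\Omega(x)\le\frac{\eps_0}{\log(2+\abs x)},\qquad x\in\RR^d,
\]
for which \eqref{eq:OBS} fails for every $\fa$ as in Hypothesis~\ref{hyp} and all $p,r\in[1,\infty]$.
\end{thm}

\subsection*{Discussion and consequences}

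The first two theorems combine to an integral test.

\begin{cor}\label{cor}
Let $d\in\NN$ and $T>0$. For non-increasing $\eps\colon[0,\infty)\to(0,\infty)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\int_1^\infty\eps(L)\dd L/L<\infty$.
\item[(b)] Each sensor family with $b_\Omega\le\eps(\abs\cdot)$ satisfies \eqref{eq:OBS} for all $\fa$, $p$, and $r$.
\item[(c)] Each sensor family with $b_\Omega\le\eps(\abs\cdot)$ satisfies \eqref{eq:OBS} for the heat equation and at least one pair $(p,r)$.
\end{enumerate}
If, in addition, $L^{1/2}\eps(L)$ is non-decreasing, the same holds with $b_\Omega\le\eps(\abs\cdot)$ replaced by the condition that $\delta_\Omega(L)\le\eps(L)$ for all $L\ge1$.
\end{cor}

\begin{proof}
If $b_\Omega\le\eps(\abs\cdot)$, then the monotonicity of $\eps$ gives
\begin{equation}\label{eq:rearr}
 \delta_\Omega(L)\le\frac1{TL^d}\int_{\abs x<\sqrt dL}\eps(\abs x)\dd x.
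\end{equation}
The integral in \eqref{eq:Dini} is therefore at most a multiple of $\int\eps(\abs x)(1+\abs x)^{-d}\dd x$. Hence (a) implies (b) by Theorem~\ref{thm:suff}. Clearly (b) implies (c), and (c) implies (a) by Theorem~\ref{thm:heat}. In the second version only the last implication needs an argument. Here the right-hand side of \eqref{eq:rearr} is at most $C\eps(L)$ with $C=C(d,T)$, and we apply Theorem~\ref{thm:heat} to $\eps/C$.
\end{proof}

We next relate these results to the literature.

\begin{rem}
(1)
The closest earlier result is \cite[Theorem~5.3]{WZ}, which answered a question from \cite{BEP} by exhibiting a mean thick, non-observable family for the heat equation on $\RR$. Theorem~\ref{thm:heat} identifies, in every dimension, how close to full observation such a family can be. Theorem~\ref{thm:all} shows that mean thickness is insufficient for every operator in Hypothesis~\ref{hyp}. Together with Theorem~\ref{thm:suff}, it also shows that, for any fixed $\fa,p,r$ and $\alpha>0$, the bound $b_\Omega(x)\le\eps_0(\log(2+\abs x))^{-\alpha}$ guarantees \eqref{eq:OBS} if and only if $\alpha>1$.

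(2)
For the heat equation, mean thickness characterizes approximate null-controllability with uniform cost \cite[Theorem~2.1]{AM}. By duality, Corollary~\ref{cor} with $p=r=2$ describes how much more must be known about the time average of the control supports in order to guarantee exact null-controllability.
\end{rem}

Theorem~\ref{thm:suff} is not covered by the sufficient conditions in \cite[Example~2.5]{GS} and \cite[Theorem~1.2]{WZ}.

\begin{example}
Let $\Omega(t)$ be the complement of $\bigcup_{k\ge1}B(4^k(1+t/T)e_1,k)$, where $B(x,R)$ denotes the open ball of radius $R$ about $x$. None of the sets $\Omega(t)$ is thick. A point $x$ lies in the $k$th ball for a time of at most $2kT4^{-k}$, and only if $\abs x\le3\cdot4^k$. Thus $b_\Omega(x)\le C(1+\abs x)^{-1/2}$, and \eqref{eq:OBS} holds.
\end{example}

\begin{rem}
Sharpness refers to the class of all families obeying a given bound. For an individual family, \eqref{eq:Dini} is not necessary, as fixed periodic sensor sets show. In particular, our results do not decide the example of two switching half-lines in \cite[Remark~2.6]{GS}. We also do not claim that Theorem~\ref{thm:heat} extends to every $\fa$ when $\eps$ is of smaller order than $1/\log L$.
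\end{rem}

\section{Proof of Theorem~\ref{thm:suff}}

We combine analytic smoothing and propagation of smallness, as in \cite{AEWZ,EMZ,WWZZ}, with an iteration in time in the spirit of \cite{Miller,PW,GS}. Since there may be no time at which the sensor set is good everywhere, the iteration is run separately for each point $x$, with times depending on $x$ and weights centred at $x$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $m'\coloneqq m/(m-1)$. By Young's inequality, for $\xi,\xi'\in\RR^d$,
\begin{equation}\label{eq:symbol}
 c\abs\xi^m-C(1+\abs{\xi'}^m)\le\Re\fa(t,\xi+\ii\xi')\le C(1+\abs\xi^m+\abs{\xi'}^m).
\end{equation}
For $h=t-s>0$, the convolution kernel $K_{t,s}$ of $U(t,s)$ is therefore entire, and
\begin{equation}\label{eq:kernel}
 \abs{K_{t,s}(x+\ii y)}\le Ch^{-d/m}\exp\bigl(-c_0h^{1-m'}\abs x^{m'}+C_0h^{1-m'}\abs y^{m'}\bigr)
\end{equation}
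with some $c_0,C_0>0$. To see this, shift the Fourier integral to $\RR^d+\ii\xi'$, where $\xi'$ has the direction of $x$ and length a small multiple of $(\abs x/h)^{m'-1}$, and apply Young's inequality to $\abs y\abs\xi$.

For bounded continuous $f$ set $\norm f_\kappa\coloneqq\sup_x\ee^{-\kappa\abs x^{m'}}\abs{f(x)}$. Given $\gamma>0$, we have $\abs{x-w}^{m'}\le(1+\gamma)\abs x^{m'}+C_\gamma\abs w^{m'}$ for some $C_\gamma>0$. With $\sigma_\gamma\coloneqq c_0/(2C_\gamma)$, estimate \eqref{eq:kernel} thus yields for $0<\kappa\le\sigma_\gamma h^{1-m'}$ that
\begin{equation}\label{eq:weighted}
 \abs{(U(t,s)f)(x+\ii y)}\le C\norm f_\kappa\exp\bigl((1+\gamma)\kappa\abs x^{m'}+C_0h^{1-m'}\abs y^{m'}\bigr).
\end{equation}

We use the following result of Vessella \cite{Vessella}, in the form obtained from \cite[Theorem~4]{AEWZ} and Cauchy's estimates. For $\rho\in(0,1]$ there are $C>0$ and $\theta\in(0,1)$, depending only on $d$ and $\rho$, such that
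\begin{equation}\label{eq:smallness}
 \abs{f(y)}\le CM^{1-\theta}\Bigl(R^{-d}\int_\omega\abs f\Bigr)^\theta
\end{equation}
whenever $y\in\RR^d$, the function $f$ is holomorphic with $\abs f\le M$ on $\{z\in\CC^d\colon\abs{z-y}<3R\}$, and $\omega\subseteq B(y,R)$ is measurable with $\abs\omega\ge\rho\abs{B(y,R)}$.

\begin{proposition}\label{prop:point}
Assume Hypothesis~\ref{hyp}, and let $\rho,\vartheta\in(0,1]$. There is $\eta\in(0,1]$, and for each $L\ge1$ a constant $C>0$, with the following property. Let $\Omega$ be a sensor family, $x\in\RR^d$, and $E\subseteq[0,T]$ measurable with $\abs E\ge\vartheta T$, and suppose that
\begin{equation}\label{eq:seen}
 \abs{\Omega(t)\cap B}\ge\rho\abs B\quad\text{for all }t\in E\text{ and all balls }B=B(y,L+\eta\abs{y-x}),\ y\in\RR^d.
\end{equation}
Then $u(t)\coloneqq U(t,0)u_0$ satisfies, for all $p\in[1,\infty]$ and $u_0\in L^p(\RR^d)$,
\[
 \abs{u(T,x)}\le C\int_E\int_{\Omega(t)}\ee^{-\abs{x-y}}\abs{u(t,y)}\dd y\dd t.
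\]
\end{proposition}

\begin{proof}
By translation we may assume $x=0$. Denote the inner integral by $G(t)$, and let $I\coloneqq\int_EG$. Take $\theta$ from \eqref{eq:smallness}, choose $\gamma>0$ with
\begin{equation}\label{eq:gamma}
 (1-\theta)(1+\gamma)^3+\gamma\le1,
\end{equation}
and set $q\coloneqq(1+\gamma)^{1-m}$ and $\kappa_n\coloneqq\sigma_\gamma(q^{n-1}T)^{1-m'}=(1+\gamma)^n\kappa_0$ for $n\ge0$. In each of the sets $E_n$ from Proposition~\ref{prop:times} we pick a time $t_n$ at which $G$ does not exceed its average over $E_n$. Then
\[
 G(t_n)\le Cq^{-n}I,\qquad cq^nT\le h_n\coloneqq t_n-t_{n+1}\le q^nT.
\]
In particular, $\kappa_{n+1}\le\sigma_\gamma h_n^{1-m'}$ and $C_0h_n^{1-m'}\le C_1\kappa_n$, where $C_1$ depends only on $\fa,d,T,\rho,\vartheta$. We fix $\eta\in(0,1]$ such that
\begin{equation}\label{eq:eta}
 (1+\gamma)^2(1+3\eta)^{m'}+C_1(3\eta)^{m'}<(1+\gamma)^3.
\end{equation}

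Let $F_n\coloneqq\norm{u(t_n)}_{\kappa_n}$. Since $t_n\ge h_n$, H\"older's inequality and \eqref{eq:kernel} give
\begin{equation}\label{eq:apriori}
 F_n\le\norm{u(t_n)}_{L^\infty}\le Cq^{-nd/m}\norm{u_0}_{L^p}.
\end{equation}
Fix $y\in\RR^d$ and put $R\coloneqq L+\eta\abs y$. If $\abs{z-y}<3R$, then $\abs{\Re z}\le(1+3\eta)\abs y+3L$ and $\abs{\Im z}\le3\eta\abs y+3L$. For such $z$, estimate \eqref{eq:weighted} and the strict inequality \eqref{eq:eta} show that
\[
 \abs{u(t_n,z)}\le CF_{n+1}\exp\bigl(\kappa_n((1+\gamma)^3\abs y^{m'}+C)\bigr).
\]
Moreover,
\[
 R^{-d}\int_{\Omega(t_n)\cap B(y,R)}\abs{u(t_n)}\le\ee^{2\abs y+L}G(t_n)\le Cq^{-n}\ee^{\gamma\kappa_0\abs y^{m'}}I.
\]
We insert both bounds into \eqref{eq:smallness}. By \eqref{eq:gamma}, the factors depending on $y$ multiply to at most $\exp(\kappa_n\abs y^{m'})$, whence
\[
 F_n\le\exp\bigl(C(1+\gamma)^n\bigr)I^\theta F_{n+1}^{1-\theta}.
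\]
As $(1-\theta)(1+\gamma)<1$, iteration gives $F_0\le CI^{1-(1-\theta)^N}F_N^{(1-\theta)^N}$ with $C$ independent of $N\ge1$. Letting $N\to\infty$ and using \eqref{eq:apriori}, we find $F_0\le CI$. Finally, $\abs{u(T,0)}\le CF_0$ by \eqref{eq:weighted}, because $\kappa_0\le\sigma_\gamma T^{1-m'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Take $\eta$ from Proposition~\ref{prop:point} for $\rho=\vartheta=1/2$, and set $\alpha\coloneqq\frac12(\eta/4)^d\abs{B(0,1)}$. Since $\delta_\Omega(2^k)\le2^d\delta_\Omega(L)$ for $2^k\le L\le2^{k+1}$, condition \eqref{eq:Dini} provides $k_0\in\NN$ with $2^d\sum_{k\ge k_0}\delta_\Omega(2^{k+1})\le\alpha/2$. For $x\in\RR^d$ let
\[
 E_x\coloneqq\Bigl\{t\in[0,T]\colon\sum_{k\ge k_0}2^{-kd}\abs{((-2^k,2^k)^d+x)\setminus\Omega(t)}\le\alpha\Bigr\}.
\]
The sum has integral at most $\alpha T/2$ over $[0,T]$, so that $\abs{E_x}\ge T/2$.

Put $L\coloneqq2^{k_0}$. Given $y\in\RR^d$ and $R=L+\eta\abs{y-x}$, choose $k$ with $2R/\eta\le2^k<4R/\eta$. Then $k\ge k_0$ and $B(y,R)\subseteq(-2^k,2^k)^d+x$. For $t\in E_x$ it follows that
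\[
 \abs{B(y,R)\setminus\Omega(t)}\le\alpha2^{kd}\le\tfrac12\abs{B(y,R)},
\]
which is \eqref{eq:seen}. Consequently, we have on all of $\RR^d$
\[
 \abs{u(T)}\le C\int_0^T\ee^{-\abs\cdot}*\bigl(\1_{\Omega(t)}\abs{u(t)}\bigr)\dd t.
\]
The inequalities of Minkowski and Young give \eqref{eq:OBS} for $r=1$, and H\"older's inequality in time covers $r>1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:heat}}

We construct solutions that travel towards the origin, spend a prescribed time $\tau_k$ at distance about $2^k$, and are exponentially small elsewhere. They arise by applying a finite canonical product with real zeros, evaluated at $\partial_x$, to the heat kernel. Such operators are familiar from the inversion theory of Hirschman and Widder \cite{HW}. For qualitative constructions of moving hot spots by Runge approximation, see \cite{EGP}.

Let $(\tau_j)_{j\ge0}$ be a non-increasing sequence with $1/\tau_j\in\NN$, and let $\kappa\ge1$ and $N\ge2$ be integers. We set
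\[
 R_j\coloneqq\kappa2^j,\quad\lambda_j\coloneqq\frac{R_j}{\tau_j},\quad n_j\coloneqq\frac{2R_j^2}{\tau_j}\in\NN,\quad s_j\coloneqq\sum_{l=j}^N\tau_l,\quad s_{N+1}\coloneqq0,
\]
so that $\lambda_{j+1}\ge2\lambda_j$, $n_j/\lambda_j=2R_j$, and $n_j/\lambda_j^2=2\tau_j$. With $W(w)\coloneqq(1+w)\ee^{-w}$, define for $t>0$ and $x\in\RR$
\begin{equation}\label{eq:v}
 \Phi_t(z)\coloneqq\ee^{tz^2}\prod_{j=0}^NW(z/\lambda_j)^{n_j},\qquad
 v_\kappa(t,x)\coloneqq\frac1{2\pi\ii}\int_{\ii\RR}\Phi_t(z)\ee^{xz}\dd z.
\end{equation}
Then $v_\kappa$ solves the heat equation, and $v_\kappa(t)$ is a Schwartz function with integral $\Phi_t(0)=1$.

\begin{lemma}\label{lem:v}
There are absolute constants $c_1,C>0$ with the following property. Let $1\le k\le N-1$ and $t\in[s_{k+1},s_k]$, and write $R\coloneqq R_k$ and $h\coloneqq t-s_{k+2}$. Then
\begin{align}
 \abs{v_\kappa(t,x)}&\le h^{-1/2}\exp\Bigl(\frac{261R^2}h-\frac{R\abs x}{4h}\Bigr)&&\text{for }x\in\RR,\label{eq:outer}\\
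 \abs{v_\kappa(t,x)}&\le C\exp\Bigl(-\frac{c_1R^2}h\Bigr)&&\text{for }x\le c_1R.\label{eq:inner}
\end{align}
\end{lemma}

\begin{proof}
For $w=\alpha+\ii\beta$ with $\abs\alpha\le1/4$ we have
\[
 \log\abs{W(w)\ee^{w^2/2}}\le\log(1+\alpha)-\alpha+\frac{\alpha^2}2+\frac{\beta^2}2\Bigl(\frac1{(1+\alpha)^2}-1\Bigr)\le2\abs\alpha\abs w^2.
\]
Let $z=\sigma+\ii\xi$ with $\abs\sigma\le R/(4h)$. For $j\ge k+2$ we have $\tau_j\le\tau_{k+1}\le h$ and thus $\abs\sigma/\lambda_j\le2^{k-j}/4$. The preceding inequality then gives $\log\abs{W(z/\lambda_j)^{n_j}\ee^{\tau_jz^2}}\le2^{k-j}h\abs z^2$. Summing over $k+2\le j\le N$ and adding $h\Re z^2$, we obtain
\begin{equation}\label{eq:Phi}
 \log\abs{\Phi_t(z)}\le\frac32h\sigma^2-\frac12h\xi^2+\sum_{j\le k+1}n_j\log\abs{W(z/\lambda_j)}.
\end{equation}
Since $\abs{W(w)}\le\ee^{2\abs w}$, the last sum is at most
\[
 16R\abs z\le16R\abs\sigma+h\xi^2/4+256R^2/h.
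\]
Hence $\log\abs{\Phi_t(z)}\le261R^2/h-h\xi^2/4$. Moving the contour in \eqref{eq:v} to $\sigma=\pm R/(4h)$, with the sign opposite to that of $x$, proves \eqref{eq:outer}.

We turn to \eqref{eq:inner}. In the sector $S\coloneqq\{w\colon\abs{\Im w}\le\Re w\}$ we have
\[
 \log\abs{W(w)}\le-g(\Re w),\qquad g(\alpha)\coloneqq\alpha-\tfrac12\log(1+2\alpha+2\alpha^2).
\]
The function $g$ is positive on $(0,\infty)$, and $g(\alpha)/\alpha\to1$ as $\alpha\to\infty$. So there is $c_*\in(0,1)$ with $g(\alpha)\ge c_*\alpha$ for $\alpha\ge1/8$. It follows that $\abs{W(z/\lambda_j)}\le1$ on $S$ for every $j$, and that
\begin{equation}\label{eq:factor}
 \abs{W(z/\lambda_{k-1})}^{n_{k-1}}\le\ee^{-c_*R\Re z}\qquad\text{for }z\in S,\ \Re z\ge\lambda_{k-1}/8.
\end{equation}
Let $\Gamma_\sigma$ be the boundary of $\{z\in S\colon\Re z\ge\sigma\}$. We claim that, for some $\sigma\ge c_*R/(32h)$,
\begin{equation}\label{eq:contour}
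 \abs{\Phi_t(z)}\le\ee^{-c_*R\Re z/2},\qquad z\in\Gamma_\sigma.
\end{equation}
On the two rays of $\Gamma_\sigma$ we have $\Re z^2=0$, so there the claim follows from \eqref{eq:factor} as soon as $\sigma\ge\lambda_{k-1}/8$. For the vertical segment we distinguish two cases.

If $h\le c_*\tau_{k-1}/2$, take $\sigma\coloneqq c_*R/(4h)\ge\lambda_{k-1}$. By \eqref{eq:Phi} and \eqref{eq:factor}, on the segment we have $\log\abs{\Phi_t}\le\frac32h\sigma^2-c_*R\sigma=-\frac58c_*R\sigma$.

If $h>c_*\tau_{k-1}/2$, take $\sigma\coloneqq\lambda_{k-1}/8\ge c_*R/(32h)$. For $z=\sigma+\ii\xi$ on the segment, we have $4\abs z\le\lambda_{k-1}$. Keeping only the terms with $j\ge k-1$ and using $\abs{1+w}^{-2}\ge1-2\abs w$, we get
\[
 \frac{\partial\log\abs{\Phi_t(z)}}{\partial(\xi^2)}
 =\sum_{j=0}^N\frac{\tau_j}{\abs{1+z/\lambda_j}^2}-t
 \ge s_{k-1}-\tau_{k-1}\frac{4\abs z}{\lambda_{k-1}}-t\ge s_k-t\ge0.
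\]
Thus $\abs{\Phi_t}$ is largest at the endpoints of the segment, which belong to the rays. This proves \eqref{eq:contour}.

Now let $x\le c_*R/4$. The integrand in \eqref{eq:v} is a polynomial times $\exp(tz^2-(X-x)z)$ with $X=2\sum_{j\le N}R_j>x$. It decays exponentially in $\pi/4\le\abs{\arg z}\le\pi/2$, so we may integrate over $\Gamma_\sigma$ instead. Since $R\ge1$, we arrive at
\[
 \abs{v_\kappa(t,x)}\le\int_{\Gamma_\sigma}\ee^{-c_*R\Re z/4}\abs{\mathrm dz}\le C\ee^{-c_*R\sigma/8},
\]
and \eqref{eq:inner} holds with $c_1=c_*^2/256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Choose $\kappa,\mu\in\NN$ with $c_1\kappa\ge262d$ and $2^{\mu-3}\ge262(\kappa^2+d)$. Both depend only on $d$. Let $\tau_k$ be the largest reciprocal of a positive integer with $\tau_k\le\eps(2^{k+\mu})/\mu$. This sequence is non-increasing, and $\sum_k\tau_k=\infty$ by the hypothesis on $\eps$.

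For large $N$ and each $t\in[0,T]$ there is therefore a unique $k_N(t)\in\{1,\dots,N-1\}$ such that $t+s_N\in[s_{k+1},s_k)$ for $k=k_N(t)$. The function $k_N$ is non-increasing. Its smallest value $K_N\coloneqq k_N(T)$ tends to infinity with $N$, since $\sum_{K_N<j<N}\tau_j\le T$. Consider the solution
\[
 u_N(t,x)\coloneqq v_\kappa(t+s_N,x_1)\prod_{j=2}^dv_1(t+s_N,x_j)
\]
of the heat equation on $[0,T]\times\RR^d$, which has Schwartz initial datum, and the sets
\[
 H_k\coloneqq\{x\in\RR^d\colon x_1>2^k,\ \abs x<2^{k+\mu}\}.
\]

Fix $t$, and write $k=k_N(t)$, $h=t+s_N-s_{k+2}\le2$, and $\Lambda=4^k/h$. Note that $h^{-1/2}\le\ee^\Lambda$. For $\abs x\ge2^{k+\mu}$, we apply \eqref{eq:outer} to all factors and obtain
\[
 \abs{u_N(t,x)}\le\exp\bigl(262(\kappa^2+d)\Lambda-2^{-k-2}\Lambda\abs x\bigr)\le\exp(-2^{-k-3}\Lambda\abs x).
\]
For $x_1\le2^k$, we use \eqref{eq:inner} for the first factor instead and obtain
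\[
 \abs{u_N(t,x)}\le C\exp\bigl(-c_1\kappa^2\Lambda+262(d-1)\Lambda\bigr)\le C\ee^{-\Lambda}.
\]
Since $\Lambda\ge4^k/2$, we have $\abs{u_N(t,x)}\le C\exp(-4^{k-1}(1+2^{-k-\mu}\abs x))$ outside $H_k$. Hence, with $C=C(d)$,
\begin{equation}\label{eq:leak}
 \norm{u_N(t)}_{L^p(\RR^d\setminus H_k)}\le C2^{kd}\exp(-4^{k-1})\le C\exp(-2^{K_N}),\qquad p\in[1,\infty].
\end{equation}
On the other hand, $u_N(T)$ has integral one. By \eqref{eq:leak} with $p=1$, its $L^1$-norm on $H_{K_N}$ is at least $1/2$ for large $N$, so that
\begin{equation}\label{eq:mass}
 \norm{u_N(T)}_{L^p(\RR^d)}\ge c2^{-dK_N},\qquad p\in[1,\infty].
\end{equation}

Finally, choose large $N_1<N_2<\dots$ with $K_{N_{i+1}}\ge N_i+\mu$, and define
\[
 \Omega(t)\coloneqq\RR^d\setminus\bigcup_{i\ge1}H_{k_{N_i}(t)}.
\]
By \eqref{eq:leak} and \eqref{eq:mass}, the solutions $u_{N_i}$ violate \eqref{eq:OBS} as $i\to\infty$, which proves (ii). The sets removed for different $i$ lie in disjoint annuli, so each point $x$ is affected by at most one $i$. The indices $k$ with $x\in H_k$ are consecutive, there are at most $\mu$ of them, and each satisfies $\tau_k\le\eps(\abs x)/\mu$. Since $k_{N_i}$ is monotone and takes the value $k$ for a time of at most $\tau_k$, property (i) follows.
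\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

For general $\fa$ we argue by duality. The key step is a localized Phragm\'en--Lindel\"of argument of the kind underlying Hardy's uncertainty principle \cite{Hardy}. We abbreviate $B_R\coloneqq B(0,R)$.

Suppose that \eqref{eq:OBS} holds for some $\fa,p,r$ and some sensor family $\Omega$. Constants may now also depend on $C_\obs$, $p$, and $r$. Let $P(\xi)\coloneqq(\xi_1^2+\dots+\xi_d^2)^{m/2}$, and define $\psi$ by $\hat\psi=\ee^{-P}$. Then $\psi$ is real and has integral one, and $\abs{\psi(x)}\le C\exp(-c\abs x^{m'})$ by \eqref{eq:kernel} for the symbol $P$. For functions $f$ on $\RR^d$ and $u$ on $[0,T]\times\RR^d$ put
\[
 \norm f_*\coloneqq\sup_{x\in\RR^d}(1+\abs x)^{d+1}\abs{f(x)},\qquad
 \norm u_\Omega\coloneqq\sup_{t\in[0,T]}\norm{\1_{\Omega(t)}u(t)}_*.
\]
For Schwartz functions $f$, estimate \eqref{eq:OBS} implies $\abs{\int\psi\,U(T,0)f}\le C\norm{U(\cdot,0)f}_\Omega$. The Hahn--Banach theorem thus gives a linear functional $\nu$ on the space of all $u$ with $\sup_t\norm{u(t)}_*<\infty$ such that $\abs{\nu(u)}\le C\norm u_\Omega$ and $\nu(U(\cdot,0)f)=\int\psi\,U(T,0)f$. Define
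\[
 y_t(f)\coloneqq\int\psi\,U(T,t)f-\nu\bigl(\1_{[t,T]}U(\cdot,t)f\bigr),\qquad t\in[0,T].
\]
By \eqref{eq:kernel} we have $\norm{U(t,s)f}_*\le C\norm f_*$. Hence $\abs{y_t(f)}\le C\norm f_*$, and $y_t$ is a tempered distribution. By construction,
\begin{equation}\label{eq:duhamel}
 y_0=0,\qquad y_t(U(t,s)f)-y_s(f)=\nu\bigl(\1_{[s,t)}U(\cdot,s)f\bigr)\quad\text{for }s\le t.
\end{equation}
We measure the size of $y_t$ on $B_R$ by
\[
 Y(t,R)\coloneqq\sup_{\abs x\le R,\ \xi\in\RR^d}\abs{y_t(\psi_{x,\xi})},\qquad
 \psi_{x,\xi}(w)\coloneqq\ee^{\ii\xi\cdot(w-x)}\psi(w-x).
\]

\begin{lemma}\label{lem:step}
There are $\tau_*>0$ and $K\ge1$ with the following property. Let $0\le s<t<t+h\le T$ with $t-s\le\tau_*$ and $h\le1$, and let $R\ge1$ and $Q\ge(2/h)^KR$. Suppose that
\[
 \Omega(\tau)\cap B_Q\subseteq B_R\ \text{ for }\tau\in[s,t],\qquad
 \Omega(\tau)\cap B_Q=\emptyset\ \text{ for }\tau\in[t,t+h].
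\]
Then $Y(s,Q)\le\exp(-Q^{m'})$ implies $Y(t,R)\le\exp(-R^{m'})$.
\end{lemma}

\begin{proof}
Fix $x_0\in\RR^d$ with $\abs{x_0}\le R\le Q/2$ and a unit vector $\omega\in\RR^d$. For $\zeta\in\CC$ and $\tau\in[s,T]$, define $u_\zeta(\tau)$ through its Fourier transform
\[
 \hat u_\zeta(\tau,\xi)\coloneqq\exp\Bigl(-\ii x_0\cdot\xi-P(\xi-\zeta\omega)-\int_t^\tau\fa(\tau',\xi)\dd\tau'\Bigr).
\]
If $\tau_*$ is small, then by \eqref{eq:symbol} the last two terms in the exponent, evaluated at $\xi+\ii\xi'$, together have real part at most $-c\abs\xi^m+C(1+\abs{\xi'}^m+\abs\zeta^m)$. Hence $u_\zeta(\tau)=U(\tau,s)u_\zeta(s)$ is a Schwartz function, and a contour shift as for \eqref{eq:kernel} gives
\begin{equation}\label{eq:u1}
 \norm{\hat u_\zeta(\tau)}_{L^1}\le C\ee^{C\abs\zeta^m},\qquad
 \abs{u_\zeta(\tau,x)}\le C\exp\bigl(C\abs\zeta^m-c\abs{x-x_0}^{m'}\bigr).
\end{equation}
For $\zeta\ge0$ and $\tau\ge t$ we have $\abs{\xi-\zeta\omega}^m+(\tau-t)\abs\xi^m\ge c(\tau-t)\zeta^m$, and the same shift gives
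\begin{equation}\label{eq:u2}
 \abs{u_\zeta(\tau,x)}\le C\exp\bigl(-c(\tau-t)\zeta^m-c\abs{x-x_0}^{m'}\bigr).
\end{equation}
Next, there are angles $\alpha_\pm=\pi/m\pm\theta_0$, with $\theta_0\in(0,\pi/(2m))$ depending only on $\fa$, such that $\Re(\zeta^m\fa_m(\tau,\omega))\le-c\abs\zeta^m$ for $\arg\zeta\in[\alpha_-,\alpha_+]$. For these $\zeta$ and real $\xi$, Young's inequality yields $\Re\fa(\tau,\zeta\omega+\xi)\le C(1+\abs\xi^m)$. Shifting the Fourier integral to $\zeta\omega+\RR^d$ and decreasing $\tau_*$ if necessary, we obtain
\begin{equation}\label{eq:u3}
 \abs{u_\zeta(\tau,x)}\le C\ee^{\abs\zeta\abs{x-x_0}},\qquad\tau\in[s,t],\quad\arg\zeta\in[\alpha_-,\alpha_+].
\end{equation}

We now use the hypothesis at time $s$. For $f=u_\zeta(s)$ we write
\[
 f=\int\psi(\cdot-x)f\dd x,\qquad
 \psi(\cdot-x)f=(2\pi)^{-d}\int\ee^{\ii\xi\cdot x}\hat f(\xi)\psi_{x,\xi}\dd\xi,
\]
with both integrals converging in the Schwartz space. For $\abs x>Q$ we have $\abs{x-x_0}\ge\abs x/2$, so \eqref{eq:u1} gives $\norm{\psi(\cdot-x)f}_*\le C\exp(C\abs\zeta^m-c\abs x^{m'})$. Therefore
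\begin{equation}\label{eq:past}
\begin{aligned}
 \abs{y_s(u_\zeta(s))}
 &\le CQ^dY(s,Q)\norm{\hat f}_{L^1}+C\int_{\abs x>Q}\norm{\psi(\cdot-x)f}_*\dd x\\
 &\le C\exp\bigl(C\abs\zeta^m-cQ^{m'}\bigr).
\end{aligned}
\end{equation}

The function $G(\zeta)\coloneqq y_t(u_\zeta(t))$ is entire, and $G(\zeta)=y_t(\psi_{x_0,\zeta\omega})$ for real $\zeta$. It thus suffices to prove $\abs G\le\exp(-R^{m'})$ on $[0,\infty)$. Set $M\coloneqq CR^{d+1}$ with $C$ large and $\Lambda\coloneqq cQ^{m'-1}$ with $c$ small. The subharmonic function $g\coloneqq\log\abs{G/M}$ then satisfies
\begin{align}
 g(\zeta)&\le C\abs\zeta^m&&\text{for }\zeta\in\CC,\label{eq:g1}\\
 g(\zeta)&\le-ch\min\{\zeta,\Lambda\}^m&&\text{for }\zeta\ge0,\label{eq:g2}\\
 g(\zeta)&\le2R\abs\zeta&&\text{for }\arg\zeta\in[\alpha_-,\alpha_+],\ \abs\zeta\le\Lambda.\label{eq:g3}
\end{align}
Indeed, \eqref{eq:g1} follows from \eqref{eq:u1}. For \eqref{eq:g2}, we apply \eqref{eq:duhamel} on $[t,t+h]$, where all sensors lie outside $B_Q$. By \eqref{eq:u2} this gives $\abs{G(\zeta)}\le CR^{d+1}\exp(-ch\zeta^m)+C\exp(-cQ^{m'})$. For \eqref{eq:g3}, we apply \eqref{eq:duhamel} on $[s,t]$ and use \eqref{eq:past}, together with \eqref{eq:u3} on $B_R$ and \eqref{eq:u1} outside $B_Q$.

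Fix $\beta\in(m,\pi/\alpha_-)$, and let $\gamma\coloneqq\pi/\alpha_+<m$. With a large constant $A$ to be chosen, put
\[
 q\coloneqq(A/h)^{1/(m-\gamma)}\ge2,\qquad\lambda_j\coloneqq q^jR^{m'-1}\quad(j=0,1,2).
\]
Taking $K$ large in terms of $A$ ensures $\Lambda\ge q^{2\beta/(\beta-m)}\lambda_0\ge\lambda_2$. The constants $c,C$ below do not depend on $A$ or $K$.

In the sector $0\le\arg\zeta\le\alpha_-$, the variable $w=\ee^{-\ii\alpha_-/2}\zeta$ satisfies $\Re w\ge c\abs\zeta$ and $\Re w^\beta\ge c\abs\zeta^\beta$. By \eqref{eq:g1}--\eqref{eq:g3}, the inequality
\[
 g\le CR\Re w+C\Lambda^{m-\beta}\Re w^\beta
\]
holds on the boundary of the part $\abs\zeta\le\Lambda$ of this sector, and hence inside by the maximum principle. Together with \eqref{eq:g3}, this shows that
\[
 g\le CR\lambda_2+C\Lambda^{m-\beta}\lambda_2^\beta\le C(q^2+1)\lambda_0^m\le C\lambda_1^m
\]
on the wider sector $\Sigma\coloneqq\{0\le\arg\zeta\le\alpha_+,\ \abs\zeta\le\lambda_2\}$.

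On $[\lambda_2/2,\lambda_2]$ we have $g\le-ch\lambda_2^m$ by \eqref{eq:g2}. The map $\zeta\mapsto(\zeta/\lambda_2)^\gamma$ sends $\Sigma$ onto a half-disc. By Hopf's lemma, the harmonic measure of $[\lambda_2/2,\lambda_2]$ in $\Sigma$ is therefore at least $c\abs{\zeta/\lambda_2}^\gamma$ at points $\zeta$ of the bisector with $\abs\zeta\le\lambda_2/2$. The two-constants theorem now gives
\begin{equation}\label{eq:two}
 g\le(C-chq^{m-\gamma})\lambda_1^m=(C-cA)\lambda_1^m
\end{equation}
on the segment $I\coloneqq\ee^{\ii\alpha_+/2}[\lambda_1/2,\lambda_1]$. In the slit disc $\{\abs\zeta<2\lambda_1\}\setminus I$, the harmonic measure of $I$ is bounded below on $[0,\lambda_1]$ by a constant, by scaling. In view of \eqref{eq:g1}, estimate \eqref{eq:two} thus holds on $[0,\lambda_1]$ as well, with new constants.

For large $A$, this and \eqref{eq:g2} yield $g\le-ch\lambda_1^m\le-cAR^{m'}$ on all of $[0,\infty)$. Increasing $A$ once more, we conclude that $\abs G\le CR^{d+1}\exp(-cAR^{m'})\le\exp(-R^{m'})$ there.
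\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For $j\ge3$ set
\[
 R_j\coloneqq\exp(j\log j\log\log j),\qquad h_j\coloneqq j^{-3},\qquad\eps_j\coloneqq\frac{\eps_0}{2\log(2+R_{j+1})}.
\]
Then $R_{j+1}/R_j\ge j^{\log\log j}$ and $\sum_j\eps_j=\infty$. Choose $J_1\ge3$ such that $h_{J_1}<T$ and $\sum_{l\ge j}h_l\le\eps_j$ for all $j\ge J_1$. By the divergence of $\sum_j\eps_j$, we find $J_1<J_2<\dots$ and, for each $i$, times
\[
 0=t^i_{J_{i+1}}<\dots<t^i_{J_i+1}<t^i_{J_i}=T-h_{J_i}\qquad\text{with}\quad t^i_j-t^i_{j+1}\le\eps_j.
\]
We define $\Omega$ by removing from $[0,T]\times\RR^d$ the sets
\[
 [t^i_{j+1},t^i_j]\times(B_{R_{j+1}}\setminus B_{R_j})\quad\text{and}\quad[t^i_j,t^i_j+h_j]\times B_{R_{j+1}}
\]
for all $i\ge1$ and $J_i\le j<J_{i+1}$. If $j\ge J_1$ is the smallest index with $\abs x<R_{j+1}$, then
\[
 b_\Omega(x)\le\eps_j+\sum_{l\ge j}h_l\le2\eps_j\le\frac{\eps_0}{\log(2+\abs x)}.
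\]

Suppose that \eqref{eq:OBS} holds for this family and some $\fa,p,r$. For large $i$ and $J_i\le j<J_{i+1}$, Lemma~\ref{lem:step} applies with $(s,t,h,R,Q)=(t^i_{j+1},t^i_j,h_j,R_j,R_{j+1})$. Starting from $y_0=0$, downward induction on $j$ gives, with $T_i\coloneqq T-h_{J_i}$,
\[
 \abs{y_{T_i}(\psi)}\le Y(T_i,R_{J_i})\le\exp(-R_{J_i}^{m'})\longrightarrow0\qquad(i\to\infty).
\]
However, there are no sensors in $B_{R_{J_i}}$ during $[T_i,T]$. Hence $\nu(\1_{[T_i,T]}U(\cdot,T_i)\psi)\to0$ by \eqref{eq:u1} with $\zeta=0$ and $x_0=0$. The definition of $y_t$ and Plancherel's theorem now give $y_{T_i}(\psi)\to\int\psi^2>0$, a contradiction.
\end{proof}

\appendix

\section{Geometrically spaced times in a measurable set}

The proof of Proposition~\ref{prop:point} needs a version of the density point construction in \cite[Proposition~2.1]{PW} and \cite[Appendix~A]{GS} whose constants depend on the set only through its measure. We subdivide the set according to measure, as in \cite[Proposition~2.2]{WZ}, and use F.~Riesz's rising sun argument to bound the gaps from above.

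\begin{proposition}\label{prop:times}
Let $q\in(0,1)$ and $\vartheta\in(0,1]$, and set $c\coloneqq\vartheta\sqrt q(1-\sqrt q)/2$. Every measurable $E\subseteq[0,T]$ with $\abs E\ge\vartheta T$ has measurable subsets $E_n\subseteq E\cap(0,T)$, $n\ge0$, such that
\[
 \abs{E_n}\ge cq^nT\qquad\text{and}\qquad cq^nT\le t-s\le q^nT\quad\text{for }t\in E_n,\ s\in E_{n+1}.
\]
\end{proposition}

\begin{proof}
Let $\ell$ minimize $\varphi(t)\coloneqq\abs{E\cap(0,t)}-\vartheta t/2$ on $[0,T]$. Then $\abs{E\cap(\ell,t)}\ge\vartheta(t-\ell)/2$ for $t\in[\ell,T]$. Since $\varphi(\ell)\le0$, we also have $\abs{E\cap(\ell,T)}\ge\varphi(T)-\varphi(\ell)\ge\vartheta T/2$. We may therefore choose $\ell_j\in(\ell,T]$ with
\[
 \abs{E\cap(\ell,\ell_j)}=\mu_j\coloneqq q^{j/2}\vartheta T/2,\qquad j\ge0.
\]
The set $E_n\coloneqq E\cap(\ell_{2n+1},\ell_{2n})$ has measure $\mu_{2n}-\mu_{2n+1}\ge cq^nT$. For $t\in E_n$ and $s\in E_{n+1}$,
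\[
 cq^nT=\mu_{2n+1}-\mu_{2n+2}\le\ell_{2n+1}-\ell_{2n+2}\le t-s\le\ell_{2n}-\ell\le2\mu_{2n}/\vartheta=q^nT.\qedhere
\]
\end{proof}

\end{document}
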